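# On the Completeness of Approximate Probabilistic Bisimulation up to Trace Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines what approximate probabilistic bisimulation can prove about traces when a model may be replaced by a trace equivalent one. We consider labelled Markov chains with finitely many labels and arbitrary state spaces. Two states have $\varepsilon$-bisimilar presentations exactly when their trace laws satisfy one explicit inequality for every bounded stopping rule. If several bisimulations may be chained, the least total tolerance equals, within a factor $e$, the best distinguishing advantage per expected observation. Two bisimulations suffice at the cost of a further factor 2, and for finite chains their presentations can be taken finite. This gives a converse to the bound of Bian and Abate, with a square-root loss that is unavoidable. For a single bisimulation between finite chains, requiring finite presentations raises the tolerance from $\varepsilon$ to the sharp worst-case threshold $2\varepsilon-\varepsilon^2$. Near-optimal presentations of $n$-state chains can require $2^{n^{\Omega(1)}}$ states. The characterisation and the completeness theorem extend to labelled MDPs with finitely many actions, but the threshold $2\varepsilon-\varepsilon^2$ does not.

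## 1 Introduction

A Markov model is given by its transition structure, while linear-time specifications refer only to the law of its traces. Approximate probabilistic bisimulation [7] connects the two: it is checked one transition at a time, and it yields guarantees on whole trajectories. Bian and Abate [4] proved that the traces of $\varepsilon$-bisimilar states are within total variation $1-(1-\varepsilon)^k$ after $k$ transitions. The method is therefore sound. This paper asks whether it is complete: if two models have close traces, can this always be proved by approximate bisimulation?

The literal converse fails, because trace equivalent states can branch differently [4]. That counterexample concerns only the presentation of the models, and it disappears if a model may be replaced by any trace equivalent one. The following obstacle remains.

**Example 1.** Fix $p\in(0,1)$ and $\ell\ge2$. With probability $1-p$, the states $s$ and $t$ emit $b^\omega$. Otherwise $s$ emits $a^\omega$ and $t$ emits $a^{\ell-1}b^\omega$. Their trace distance is $0$ before time $\ell$ and $p$ from then on. For any $\delta>0$, it lies below $1-(1-\delta)^k$ for all $k$ once $\ell$ is large. Yet we will see that no presentations of $s$ and $t$ are $\varepsilon$-bisimilar for any $\varepsilon<p$.

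In this example an observer learns at the first step whether it is worth waiting, and fixed horizons cannot express this. We show that observers who choose when to stop capture the linear-time content of $\varepsilon$-bisimulation. For states $s,t$ with the same label and trace laws $P_s,P_t$, we prove the following.

1. **Exact characterisation** (Theorem 2). For $\varepsilon\in(0,1)$, the states have $\varepsilon$-bisimilar presentations if and only if every bounded stopping rule $C$ satisfies
$$\sum_{w\in C}(1-\varepsilon)^{-|w|}\min\{P_s(w),P_t(w)\}\ge1 .$$
2. **Completeness** (Theorem 3). Consider chains of approximate bisimulations and exact trace equivalences from $s$ to $t$. Their least total tolerance lies between $d_{\rm seq}/e$ and $d_{\rm seq}$, where $d_{\rm seq}$ is the best distinguishing advantage per expected observation. Consequently, for $\delta\le1/4$, trace distances below $1-(1-\delta)^k$ yield a chain of two $O(\sqrt\delta)$-bisimulations. Both the number two and the square root are necessary (Theorem 4).
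3. **The price of finiteness** (Theorems 5–7). If two finite chains have $\varepsilon$-bisimilar presentations, then they have finite $\varepsilon'$-bisimilar presentations for every $\varepsilon'>2\varepsilon-\varepsilon^2$, and this threshold is sharp. Near-optimal chains of bisimulations can need stretched-exponentially many states.

The tolerances in these results do not depend on the number of states. No mixing, rank or smoothness assumption is made.

**Related Work.** The notion of $\varepsilon$-bisimulation is due to Desharnais, Laviolette and Tracol [7]. Beyond the bound of [4], reachability probabilities of $\varepsilon$-bisimilar states differ by at most $\varepsilon$ times the expected time to a verdict; see Haesaert and Soudjani [9] and the formulation in [16, Theorem 3.11]. Our inequality (5) is a form of that bound. Its converse is the main contribution here.

Perturbation-based variants of $\varepsilon$-bisimulation are studied in [11, 16], and qualitative robustness of trace equivalence in [8]. The total variation of infinite traces is bounded by the bisimilarity pseudometric [6], and comparing it with a threshold is undecidable [10]. The work in [2] approaches linear-time distances by modifying the branching metric, whereas we keep the bisimulation and change the presentation.

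Completeness after a change of presentation is the theme of Abadi and Lamport's theorem on refinement mappings [1]. The closest probabilistic results that we know are maximal agreement couplings [17] and their analogues for interactive systems [14, 12]. These attain the optimal *total* probability of disagreement. An $\varepsilon$-bisimulation must bound the probability of failure *at each step, from each related pair*, and Example 1 separates the two requirements. Standard tools are credited where they are used.

**Structure of this article.** Section 2 introduces the models and the chains of bisimulations that we study. Section 3 defines the sequential trace distance. Section 4 characterises a single bisimulation, and Section 5 proves completeness. Section 6 treats finite presentations, and Section 7 discusses other notions and labelled MDPs. The longer proofs are in the Appendix.

## 2 Preliminaries

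### 2.1 Labelled Markov Chains

**Definition 1 (LMC).** A labelled Markov chain is a tuple $(S,\Sigma,\tau,L)$. Here $(S,\Sigma)$ is a measurable space, $\tau$ is a transition kernel on it, and $L:S\to\mathcal O$ is a measurable map to a finite set of at least two labels.

States of different LMCs are compared in their disjoint union. **We only compare states with the same label**, and we leave this initial label out of traces.

Let $x$ be a finite measure on $S$, with total mass $|x|$. Write $xM_a$ for the restriction of $x\tau$ to $L^{-1}(a)$. For a word $w=a_1\cdots a_k$, put
$$xM_w=xM_{a_1}\cdots M_{a_k},\qquad P_x(w)=|xM_w|,\qquad P_s=P_{\delta_s}.$$
For finite $S$ we regard $M_w$ as a matrix.

A *process* is a function $W:\mathcal O^*\to[0,1]$ that equals $1$ on the empty word $\langle\rangle$ and satisfies $W(w)=\sum_aW(wa)$. Each $P_s$ is a process. States are *trace equivalent*, written $s\equiv t$, if $L(s)=L(t)$ and $P_s=P_t$. When $s,t$ are clear from the context, we write
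$$\mathrm{ov}(w)=\min\{P_s(w),P_t(w)\},\qquad d_k(s,t)=1-\sum_{|w|=k}\mathrm{ov}(w).$$
Thus $d_k$ is the total variation distance after $k$ transitions. As in [4], the states are *$f(k)$-trace equivalent* if $d_k(s,t)\le f(k)$ for all $k$.

### 2.2 Approximate Bisimulation up to Trace Equivalence

**Definition 2 ($\varepsilon$-bisimulation [7, 4]).** A symmetric relation $R$ on $S$ is an $\varepsilon$-bisimulation if $R(A)\in\Sigma$ for every $A\in\Sigma$, and all $(p,q)\in R$ satisfy $L(p)=L(q)$ and
$$\tau(q,R(A))\ge\tau(p,A)-\varepsilon\qquad\text{for all }A\in\Sigma .$$
States related by some such $R$ are $\varepsilon$-bisimilar.

**Definition 3 (Presentations and derivations).** We write $s\approx_\varepsilon t$ if some LMC has $\varepsilon$-bisimilar states $s'\equiv s$ and $t'\equiv t$. That LMC is a *witness*, and $s',t'$ are *presentations* of $s,t$. A *derivation* is a sequence
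$$s=p_0\approx_{\varepsilon_1}p_1\approx_{\varepsilon_2}\cdots\approx_{\varepsilon_m}p_m=t,\qquad\varepsilon_i\in(0,1],$$
with a witness for each step. Its *weight* is $\sum_i\varepsilon_i$, and its *size* is the total number of states of its witnesses. We denote by $d_{\rm der}(s,t)$ the infimum of the weights.

Equally labelled states are $1$-bisimilar, so $d_{\rm der}\le1$. By construction, $d_{\rm der}$ is the largest pseudometric that vanishes on trace equivalent pairs and is at most $\varepsilon$ on $\varepsilon$-bisimilar pairs.

Our lower bounds use the following consequence of the network-flow description in [7].

**Lemma 1.** *Let $s,t$ be $\varepsilon$-bisimilar in an LMC with $N$ states, and let $\lambda=1-\varepsilon>0$. There is a process $W$, generated by a finite LMC, with $\lambda^{|w|}W(w)\le\mathrm{ov}(w)$ for all $w$. Moreover, $P_s(w)-\lambda^{|w|}W(w)$ is the probability that a fixed LMC with at most $N^2+N$ states emits $w$ and ends in a fixed set of states.*

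*Proof.* Let $R$ be the bisimulation and $(p,q)\in R$. Consider the bipartite network with supplies $\tau(p,\cdot)$, demands $\tau(q,\cdot)$ and edges $R$. Its minimum cut is $\min_A[1-\tau(p,A)+\tau(q,R(A))]\ge\lambda$. So there is a distribution $\rho((p,q),\cdot)$ on $R$ whose marginals, multiplied by $\lambda$, are at most $\tau(p,\cdot)$ and $\tau(q,\cdot)$. Let $W$ be the label process of $\rho$ from $(s,t)$.

Define a chain on $R\uplus S$ that follows $\tau$ on $S$. From $(p,q)$ it moves within $R$ according to $\lambda\rho$, and to $S$ according to the unused part of $\tau(p,\cdot)$. Its first coordinate follows $\tau$, so its trace law from $(s,t)$ is $P_s$. It emits $w$ and stays in $R$ with probability $\lambda^{|w|}W(w)$. The same construction applies to $t$. ∎

## 3 Sequential Trace Distance for LMCs

**Definition 4 (Stopping rule).** A (bounded) stopping rule is a finite set $C$ of words such that every infinite word has exactly one prefix in $C$. Its *advantage* and *expected duration* are
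$$d_C(s,t)=\sum_{w\in C}(P_s(w)-P_t(w))^+=1-\sum_{w\in C}\mathrm{ov}(w),\qquad T_C(s)=\sum_{w\in C}|w|\,P_s(w).$$

A stopping rule is either the trivial rule $\{\langle\rangle\}$, or has the form $\bigcup_a aC_a$ for stopping rules $C_a$.

**Definition 5 (Sequential trace distance).** With $C$ ranging over the non-trivial stopping rules,
$$d_{\rm seq}(s,t)=\sup_C\frac{d_C(s,t)}{\min\{T_C(s),T_C(t)\}}\in[0,1].$$

Let $C\wedge K$ be the rule that stops when $C$ does or at time $K$, whichever comes first.

**Lemma 2.** *For non-trivial $C$ and $K\ge1$, we have $d_C(s,t)\le d_{C\wedge K}(s,t)+(T_C(s)-1)/K$.*

*Proof.* The words of $C$ of length at most $K$ belong to $C\wedge K$. The others contribute at most their total $P_s$-probability $\pi$, and $T_C(s)\ge1+K\pi$. ∎

### 3.1 Interpretation of the Sequential Trace Distance

For a bounded-horizon property $\varphi$, let $N_\varphi$ be the number of transitions after which the observed labels first determine whether $\varphi$ holds. The distance $d_{\rm seq}$ is the worst error in a satisfaction probability per unit of this monitoring time.

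**Theorem 1.** *With $\varphi$ ranging over the bounded-horizon properties not decided by the initial label,*
$$d_{\rm seq}(s,t)=\sup_\varphi\frac{|\mathbb P[s\models\varphi]-\mathbb P[t\models\varphi]|}{\min\{\mathbb E_sN_\varphi,\ \mathbb E_tN_\varphi\}} .$$
*Moreover, for every $k\ge1$,*
$$d_k(s,t)/k\ \le\ d_{\rm seq}(s,t)\ \le\ \max\{d_k(s,t),\,1/k\}.\tag{1}$$

*Proof.* Stopping at time $N_\varphi$ gives a rule whose advantage is at least the numerator. Conversely, suppose $d_C>0$. The property "$C$ stops at a word $w$ with $P_s(w)>P_t(w)$" has numerator $d_C$, and it is decided no later than $C$ stops.

The first inequality in (1) is the case $C=\mathcal O^k$. For the second, Lemma 2 gives
$$d_C\le d_k+(T_C(s)-1)/k\le T_C(s)\max\{d_k,1/k\},$$
and the same holds with $t$ in place of $s$. ∎

## 4 Stopping Rules Characterise $\varepsilon$-Bisimulation up to Trace Equivalence

**Theorem 2 (Exact characterisation).** *Let $s,t$ be equally labelled states of an LMC, let $\varepsilon\in(0,1)$, and put $\lambda=1-\varepsilon$. The following are equivalent.*

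- *(a) $s\approx_\varepsilon t$.*
- *(b) Every stopping rule $C$ satisfies $\sum_{w\in C}\lambda^{-|w|}\,\mathrm{ov}(w)\ge1$.*
- *(c) Some process $W$ satisfies $\lambda^{|w|}W(w)\le\mathrm{ov}(w)$ for all $w$.*
- *(d) There are two kernels on one labelled state space, within total variation $\varepsilon$ at every state, and a state that is trace equivalent to $s$ under the first kernel and to $t$ under the second.*

For $C=\mathcal O^k$, condition (b) is the bound $d_k\le1-(1-\varepsilon)^k$ of [4].

The proof uses two lemmas. The first is the classical max-flow min-cut theorem for trees [13].

**Lemma 3.** *Let $c:\mathcal O^*\to[0,\infty)$ satisfy $\sum_{w\in C}c(w)\ge1$ for every stopping rule $C$. Then there is a process $W\le c$.*

*Proof.* Let $V(w)=\inf_C\sum_{v\in C}c(wv)$. Then $V(\langle\rangle)\ge1$ and $V(w)=\min\{c(w),\sum_aV(wa)\}$. Start with $W(\langle\rangle)=1$, and divide each $W(w)$ among the words $wa$ in proportion to $V(wa)$. By induction, $W\le V\le c$. ∎

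The second lemma builds presentations from inequalities between measures.

**Definition 6 (Certificate).** A $\lambda$-certificate is a countable set $Z$ of nodes with a stochastic matrix $\rho$. Each node $z$ has a label $L(z)$ and two finite measures $x_z,y_z$ on $S$. Both measures have mass at least $1$, are concentrated on states labelled $L(z)$, and satisfy
$$\lambda\sum_{z'}\rho(z,z')\,x_{z'}\le x_z\tau,\qquad\lambda\sum_{z'}\rho(z,z')\,y_{z'}\le y_z\tau.\tag{2}$$

**Lemma 4.** *Let $Z$ be a $\lambda$-certificate with $\lambda\in(0,1)$. On the union of $S$ and three copies of $Z$ there are kernels $\tau_1,\tau_2$, within total variation $1-\lambda$ at every state, with the following property. Every node $z$ with $|x_z|=|y_z|=1$ has trace law $P_{x_z}$ under $\tau_1$ and $P_{y_z}$ under $\tau_2$.*

*Proof.* Each node gives three states $z,z^1,z^2$, all labelled $L(z)$. The state $z^1$ will hold the mass of $x_z$ in excess of $1$. Let $r_z\ge0$ be the difference of the two sides of the first inequality in (2). Define the probability measure
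$$\nu^1_z=\frac{1}{|x_z|-\lambda}\Big(r_z+\lambda\sum_{z'}\rho(z,z')\,(|x_{z'}|-1)\,\delta_{(z')^1}\Big),$$
and define $\nu^2_z$ in the same way from the measures $y_z$. Both kernels agree with $\tau$ on $S$ and send $z^i$ to $\nu^i_z$. They differ only at the nodes, where
$$\tau_i(z,\cdot)=\lambda\rho(z,\cdot)+(1-\lambda)\,\nu^i_z .$$
So they are within total variation $1-\lambda$.

Put $\hat x_z=\delta_z+(|x_z|-1)\delta_{z^1}$. This measure has the same mass and label as $x_z$. Substituting the definitions gives
$$\hat x_z\tau_1=r_z+\lambda\sum_{z'}\rho(z,z')\,\hat x_{z'},\qquad x_z\tau_1=r_z+\lambda\sum_{z'}\rho(z,z')\,x_{z'} .$$
Induction on $|w|$, for all $z$ at once, shows that $P_{\hat x_z}(w)=P_{x_z}(w)$ under $\tau_1$. If $|x_z|=1$, then $\hat x_z=\delta_z$. The argument for $\tau_2$ is identical. ∎

*Proof of Theorem 2.* **(a)⇒(b).** Let $R$ be an $\varepsilon$-bisimulation. We claim that for all $(p,q)\in R$, all rules $C$, and all $f,g:C\to[0,\infty)$ with $f(w)+g(w)\ge\lambda^{-|w|}$,
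$$\sum_{w\in C}\big(f(w)P_p(w)+g(w)P_q(w)\big)\ge1.\tag{3}$$
Condition (b) follows by putting the whole weight $\lambda^{-|w|}$ on the smaller of the two probabilities.

We use induction on the depth of $C$. The trivial rule is immediate. For $C=\bigcup_a aC_a$ and a state $p'$ labelled $a$, let
$$F(p')=\sum_{v\in C_a}f(av)P_{p'}(v),\qquad G(p')=\sum_{v\in C_a}g(av)P_{p'}(v).$$
These functions are measurable, and the left side of (3) equals $\int F\,d\tau(p,\cdot)+\int G\,d\tau(q,\cdot)$. By induction, $F(p')+G(q')\ge1/\lambda$ whenever $(p',q')\in R$. Hence $R(\{F\le\theta\})\subseteq\{G\ge1/\lambda-\theta\}$, and Definition 2 gives
$$\tau(p,\{F>\theta\})+\tau(q,\{G\ge1/\lambda-\theta\})\ge\lambda .$$
Integrating over $\theta\in[0,1/\lambda]$ proves (3).

**(b)⇒(c).** Apply Lemma 3 to $c(w)=\lambda^{-|w|}\mathrm{ov}(w)$.

**(c)⇒(d).** Put $x=\delta_s$ and $y=\delta_t$. Take as nodes the words with $W(w)>0$, and set
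$$(x_w,y_w)=\frac{(xM_w,\ yM_w)}{\lambda^{|w|}W(w)},\qquad\rho(w,wa)=\frac{W(wa)}{W(w)}.\tag{4}$$
The masses are at least $1$ by (c). Condition (2) holds because $\lambda\rho(w,wa)x_{wa}=x_wM_a$, and likewise for $y$. Now apply Lemma 4 to the node $\langle\rangle$.

**(d)⇒(a).** In the disjoint union of the two LMCs, relate each state to its copy. ∎

To obtain finite witnesses, we will cut the tree (4) and attach its leaves to existing nodes.

**Lemma 5.** *Let $Z$ be a $\lambda$-certificate, possibly empty. Let $x,y$ be finite measures concentrated on the same label, and write $(x_*,y_*)=(x,y)$. Let $W$ be a process and $C$ a non-trivial stopping rule such that:*

- *(i) $\lambda^{|u|}W(u)\le\min\{P_x(u),P_y(u)\}$ for every proper prefix $u$ of a word in $C$;*
- *(ii) for each $w\in C$ with $W(w)>0$, some distribution $\pi_w$ on $Z\cup\{*\}$ satisfies*
$$\lambda^{|w|}W(w)\sum_z\pi_w(z)\,(x_z,y_z)\le(xM_w,\ yM_w).$$

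*Then $Z$ extends to a $\lambda$-certificate containing a node with measures $(x,y)$. At most one node is added for each proper prefix.*

*Proof.* Add the proper prefixes $u$ with $W(u)>0$ as in (4), and identify $*$ with $\langle\rangle$. Redirect each transition into a word $w\in C$ according to $\pi_w$. The masses are at least $1$ by (i). By (ii), redirection does not increase the left sides of (2). ∎

## 5 Approximate Bisimulation is Complete for the Sequential Trace Distance

We now present the main result.

**Theorem 3 (Completeness).** *For all equally labelled states $s,t$ of an LMC,*
$$d_{\rm der}(s,t)\ \le\ d_{\rm seq}(s,t)\ \le\ e\cdot d_{\rm der}(s,t).$$
*More precisely, let $\eta\in(0,1)$ satisfy $\eta\ge d_{\rm seq}(s,t)$, and let $m\ge2$. Then there is a derivation from $s$ to $t$ with $m$ steps, each of tolerance $\varepsilon=\eta/(m-1)$. If the LMC has $n$ states, then each step has a witness with at most $8n+6|\mathcal O|^{\lceil2/\varepsilon\rceil}$ states.*

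*Proof.* **Soundness.** First suppose $s\approx_\varepsilon t$ with $\varepsilon\in(0,1)$, and take $W$ from Theorem 2(c). With $u$ ranging over the proper prefixes of words in $C$,
$$d_C(s,t)\le\sum_{w\in C}(1-\lambda^{|w|})W(w)=\varepsilon\sum_u\lambda^{|u|}W(u)\le\varepsilon\sum_uP_s(u)=\varepsilon\,T_C(s).\tag{5}$$

Now take a derivation $p_0,\dots,p_m$ of weight $\varepsilon=\sum_i\varepsilon_i$. We may assume $\varepsilon<1$. The expected duration changes along the derivation, and we control it by truncation. For a non-trivial rule $C$, put $K=\lceil1/\varepsilon\rceil$ and $D=C\wedge K$. The words of $D$ have lengths in $[1,K]$, so (5) gives
$$T_D(p_i)\le T_D(p_{i-1})+(K-1)\,d_D(p_{i-1},p_i)\le e^{\varepsilon_i/\varepsilon}\,T_D(p_{i-1}).$$
By the triangle inequality and (5) again,
$$d_D(s,t)\le T_D(s)\sum_i\varepsilon_i\,e^{(\varepsilon_1+\dots+\varepsilon_{i-1})/\varepsilon}\le T_C(s)\int_0^\varepsilon e^{\theta/\varepsilon}\,d\theta=(e-1)\,\varepsilon\,T_C(s).$$
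Lemma 2 yields $d_C(s,t)\le e\,\varepsilon\,T_C(s)$. Reversing the derivation gives the same bound with $T_C(t)$. Hence $d_{\rm seq}\le e\,d_{\rm der}$.

**Completeness.** We pass through mixtures of $s$ and $t$. Put $h=1/m$, $\varepsilon=\eta/(m-1)$, $\lambda=1-\varepsilon$ and $K=\lceil2/\varepsilon\rceil$. For $0\le i<m$, let
$$g=(1-(i+1)h)\,\delta_s+ih\,\delta_t,\qquad x=g+h\delta_s,\qquad y=g+h\delta_t .$$
Each of $P_x,P_y$ is the trace law of a state, after adding a fresh state if necessary. It suffices to relate these two states by $\approx_\varepsilon$. We have
$$\min\{P_x,P_y\}=P_g+h\cdot\mathrm{ov},\qquad P_g\ge(1-h)\,\mathrm{ov}\ge h\cdot\mathrm{ov}.$$
Define
$$c(w)=\begin{cases}\lambda^{-|w|}\big(P_g(w)+h\cdot\mathrm{ov}(w)\big)&\text{if }|w|<K,\\ \lambda^{-|w|}P_g(w)&\text{if }|w|\ge K.\end{cases}$$
We have $\lambda^{-k}\ge e^{\varepsilon k}\ge1+\varepsilon k$ for all $k$, and $e^{\varepsilon k}\ge2+\varepsilon k$ for $k\ge K$. So in both cases
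$$c(w)\ge(1+\varepsilon|w|)\,P_g(w)+h\cdot\mathrm{ov}(w).$$
Sum this over a non-trivial rule $C$ and use $(1-h)\varepsilon=h\eta$:
$$\sum_{w\in C}c(w)\ \ge\ (1-h)+h\eta\min\{T_C(s),T_C(t)\}+h\,(1-d_C(s,t))\ \ge\ 1 .$$
Also $c(\langle\rangle)=1$. Lemma 3 gives a process $W\le c$, and Theorem 2(c) gives the required step.

The derivation has weight $m\eta/(m-1)$. Letting $m\to\infty$ and $\eta\downarrow d_{\rm seq}$ shows $d_{\rm der}\le d_{\rm seq}$ when $d_{\rm seq}<1$. The case $d_{\rm seq}=1$ is trivial.

**Finite witnesses.** Suppose $|S|=n$. The pairs $(\delta_p,\delta_p)$ for $p\in S$, with $\rho=\tau$, form a $\lambda$-certificate. Apply Lemma 5 to it with $C=\mathcal O^K$ and $\pi_w=gM_w/P_g(w)$. Condition (i) follows from $W\le c$. Condition (ii) holds because $\lambda^KW(w)\le P_g(w)$ for $|w|=K$, and $g\le x,y$.

The resulting certificate has at most $n+|\mathcal O|^K$ nodes. Lemma 4 and a disjoint union give a witness with at most $2(n+3(n+|\mathcal O|^K))$ states. ∎

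In particular, let $F$ be any real function of the trace law that changes by at most $\varepsilon$ between $\varepsilon$-bisimilar states, in every LMC and for every $\varepsilon$. Then $|F(s)-F(t)|\le d_{\rm seq}(s,t)$. So every linear-time guarantee of this form already follows from the bounds (5).

We can now give a converse to the theorem of [4], and show that its form cannot be improved.

**Theorem 4.** *Let $0<\delta\le1/4$.*

1. *Any two equally labelled $(1-(1-\delta)^k)$-trace equivalent states are joined by a derivation with two steps, each of tolerance $\sqrt\delta+\delta$. For a finite LMC, the witnesses can be taken finite.*
2. *For some such pair in a finite LMC, every derivation has weight at least $\sqrt\delta/9$.*
3. *For every $\varepsilon\in(0,1)$, some such pair in a finite LMC does not satisfy $s\approx_\varepsilon t$.*

*Proof.* For part 1, we have $d_k\le k\delta$. So (1) with $k=\lceil\delta^{-1/2}\rceil$ gives $d_{\rm seq}\le\sqrt\delta+\delta$. Apply Theorem 3 with $m=2$.

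For the other parts, use Example 1. It is $(1-(1-\delta)^k)$-trace equivalent whenever $p\le1-(1-\delta)^\ell$. Let $C$ stop at the first label other than $a$, or at time $\ell$. Then
$$d_C=p,\qquad T_C(s)=T_C(t)=1+p(\ell-1),\qquad\sum_{w\in C}(1-\varepsilon)^{-|w|}\mathrm{ov}(w)=\frac{1-p}{1-\varepsilon}.$$
For part 2, take $\ell=\lceil\delta^{-1/2}\rceil$ and $p=\sqrt\delta/2\le1-e^{-\sqrt\delta}$. Then $d_{\rm seq}\ge\sqrt\delta/3$, so $d_{\rm der}\ge\sqrt\delta/(3e)\ge\sqrt\delta/9$. For part 3, take $p>\varepsilon$ and $\ell$ large, so that Theorem 2(b) fails. ∎

## 6 Application to Finite-State LMCs

Algorithms for $\varepsilon$-bisimulation work on finite models. Theorem 3 provides finite witnesses for two or more steps. The one-step witness of Theorem 2, however, is infinite even for a finite LMC. We now determine what it costs to make it finite.

**Theorem 5.** *Let $s,t$ be states of a finite LMC with $s\approx_\varepsilon t$, where $\varepsilon\in(0,1)$. Then $s\approx_{\varepsilon'}t$ has a finite witness for every $\varepsilon'\in(2\varepsilon-\varepsilon^2,1)$.*

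*Proof (Sketch).* The full proof is in Appendix A. Put $\mu=1-\varepsilon'$, so that $\sqrt\mu<1-\varepsilon$. Suppose a pair of states can return to itself, along common words of length $k$, with overlap at least $\mu^k$. Then it has a finite $\mu$-certificate, and so does every pair that can reach it.

We follow the process $W$ of Theorem 2 until such a pair carries enough mass, and then apply Lemma 5. A Cauchy–Schwarz estimate shows that the words on which this has not yet happened have total overlap at most $\mu^{k/2}e^{o(k)}$. This is negligible compared with $(1-\varepsilon)^k$, so these words can be discarded. ∎

The square root in this argument is a real loss.

**Theorem 6.** *Let $\varepsilon\in(0,1)$ and $0<\varepsilon'<2\varepsilon-\varepsilon^2$. There is a finite LMC with four labels and states $s\approx_\varepsilon t$ such that $s\approx_{\varepsilon'}t$ has no finite witness.*

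The proof is in Appendix B. There, one chain loses mass on the letter $a$ and the other on the letter $b$. A word with geometrically growing blocks shares the loss evenly between them, and no finite-state process can do so.

Finally, we consider size. The witnesses of Theorem 3 are linear in the number of states, but exponential in the inverse tolerance. This dependence cannot be made polynomial, however many steps are allowed.

**Theorem 7.** *Fix an integer $b\ge1$. For all large $n$ there is an LMC with $O(n^2)$ states and two labels, with states $s,t$ such that:*

- *$d_k(s,t)\le n^{-b/2}$ for all $k$, and hence $d_{\rm seq}(s,t)\le n^{-b/2}$;*
- *every derivation from $s$ to $t$ of size $N\le2^{n^{1/3}}$ has weight $\Omega\big(1/(n\log^bN)\big)$.*

*The implied constants depend only on $b$.*

The proof is in Appendix C. Taking $b=6$ shows that derivations of weight $O(d_{\rm seq})$ can require size $2^{\Omega(n^{1/3})}$. Taking $b$ large shows that derivations of polynomial size cannot guarantee weight $\mathrm{poly}(|S|)\cdot d_{\rm seq}^{\,\alpha}$ for any fixed $\alpha>0$.

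## 7 Other Notions of $\varepsilon$-Bisimulation

The literature also contains stronger notions. One requires the relation to be an equivalence, and another requires the models to become exactly bisimilar after a small perturbation [11, 16]. On fixed presentations these are strictly finer than $\varepsilon$-bisimilarity [16].

Up to trace equivalence, with infinite witnesses allowed, the distinction disappears. In Theorem 2(d), pairing each state with its copy generates an equivalence. The two kernels also become equal when each row is moved by at most $\varepsilon$ in the $L_1$ norm.

The original definition in [7] allows actions. A *labelled MDP* has one kernel for each action $u$ in a finite set $\mathcal U$, and Definition 2 is imposed for each action. The other definitions change as follows.

- Words range over $\mathcal U\times\mathcal O$, and $P_s(w)$ is the probability of the labels of $w$ given its actions. Thus $s\equiv t$ means equal trace laws under all policies based on past actions and labels.
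- A process satisfies $W(w)=\sum_aW(w(u,a))$ for each $u$.
- A non-trivial stopping rule has the form $\bigcup_a(u,a)C_a$ for a single action $u$. So the observer also chooses the actions, adaptively.

**Theorem 8.** *Theorems 2 and 3 hold for labelled MDPs with finitely many actions, with $|\mathcal U||\mathcal O|$ in place of $|\mathcal O|$ in the size bound. In contrast, for all $\varepsilon,\varepsilon'\in(0,1)$ there is a finite labelled MDP with states $s\approx_\varepsilon t$ such that $s\approx_{\varepsilon'}t$ has no finite witness.*

The proof is in Appendix D.

## 8 Conclusions and Extensions

We have identified the linear-time content of approximate probabilistic bisimulation. A single bisimulation corresponds exactly to a family of inequalities over stopping rules. Chains of bisimulations correspond, within a factor $e$, to the sequential trace distance. For finite LMCs, a single finite witness raises the tolerance to the sharp threshold $2\varepsilon-\varepsilon^2$, while for MDPs the loss is unbounded.

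We have not determined the best constant in Theorem 3, nor whether Theorem 5 holds at the endpoint $\varepsilon'=2\varepsilon-\varepsilon^2$. The size bounds of Theorems 3 and 7 also leave a polynomial gap in the exponent.

## A Proof of Theorem 5

Put $\lambda=1-\varepsilon$ and $\mu=1-\varepsilon'<\lambda^2$, and fix $\kappa\in(\sqrt\mu,\lambda)$. Let $W$ be given by Theorem 2(c). Implied constants may depend on the LMC, $\mu$ and $\kappa$.

A *pair* is a pair of equally labelled states. For pairs $z=(p,q)$ and $z'=(p',q')$, define
$$J_k(z,z')=\sum_{|w|=k}\min\{M_w(p,p'),M_w(q,q')\},\qquad H_k(z,z')=\sum_{|w|=k}\sqrt{M_w(p,p')\,M_w(q,q')}.$$
These satisfy
$$J_{k+l}(z,z'')\ge J_k(z,z')\,J_l(z',z''),\qquad H_{k+l}\le H_kH_l,\qquad H_k(z,z')^2\le2J_k(z,z').\tag{6}$$
The first inequality follows from $\min\{ab,cd\}\ge\min\{a,c\}\min\{b,d\}$. The second is entrywise, and follows from subadditivity of the square root. The third is Cauchy–Schwarz, after writing each product as a minimum times a maximum. Cauchy–Schwarz also gives $H_k(z,z')\le1$.

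Say that $z$ *reaches* $z'$ if $J_k(z,z')>0$ for some $k\ge0$. Call $z$ *looping* if $J_k(z,z)\ge\mu^k$ for some $k\ge1$. Call it *live* if it reaches a looping pair, and *dead* otherwise. Dead pairs reach only dead pairs.

**Step 1: live pairs have finite certificates.** Let $z=(p,q)$ satisfy $J_k(z,z)\ge\mu^k$ with $k\ge1$. Apply Lemma 5 at rate $\mu$, with $(x,y)=\mu^{-k}(\delta_p,\delta_q)$, $C=\mathcal O^k$ and $\pi_w=\delta_*$. Use a process whose values on $C$ are
$$W_z(w)=\min\{M_w(p,p),M_w(q,q)\}/J_k(z,z).$$
Both conditions of the lemma follow from $W_z(w)\le\mu^{-k}\min\{M_w(p,p),M_w(q,q)\}$.

For any other live pair $(p,q)$, choose a word leading with positive probabilities to a looping pair. Apply Lemma 5 to a process concentrated on that word, with $(x,y)$ a sufficiently large multiple of $(\delta_p,\delta_q)$.

We obtain a finite $\mu$-certificate $Z$ and a constant $B$ such that every live pair $(p,q)$ has a node with measures at most $B(\delta_p,\delta_q)$.

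**Step 2: dead pairs decay quickly.** Let $z,z'$ be dead pairs that reach each other, and fix $l$ with $J_l(z',z)>0$. For $k\ge1$, (6) gives
$$J_k(z,z')\,J_l(z',z)\le J_{k+l}(z,z)<\mu^{k+l}.$$
Hence $H_k(z,z')=O(\mu^{k/2})$.

The restriction of $H_k$ to dead pairs is block triangular, and its diagonal blocks are indexed by the classes of mutual reachability. Its spectral radius is therefore $O(\mu^{k/2})$, which is less than $\kappa^k$ for some $k=k_0$. Using $H_{jk_0+r}\le H_{k_0}^jH_r$, we conclude that
$$\sum_{z'}H_k(z,z')=O(\kappa^k)\qquad\text{for every dead }z.\tag{7}$$
In particular $(s,t)$ is live, because
$$\lambda^k\le\sum_{|w|=k}\sqrt{P_s(w)P_t(w)}\le\sum_{z'}H_k((s,t),z').$$

**Step 3: most words settle.** Call a non-empty word $w$ *settled* if some live pair $(p,q)$ satisfies
$$\min\{M_w(s,p),M_w(t,q)\}\ge2B\mu^{|w|}W(w).$$
Let $U_k$ be the set of words of length $k$ that have no settled prefix, the word itself included. Put
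$$G_j=\sum_{u\in U_j}\ \sum_{(p,q)\text{ live}}\sqrt{M_u(s,p)\,M_u(t,q)} .$$
Then $G_0=1$. For $j\ge1$, each product under the root is at most $2B\mu^jW(u)(P_s(u)+P_t(u))$. By Cauchy–Schwarz, $G_j\le2|S|^2\sqrt{B\mu^j}=O(\kappa^j)$.

For $w\in U_k$, expand $P_s(w)P_t(w)$ as a sum over paths of pairs. Group the paths by the last time $j$ at which the pair is live, and by the pairs at times $j$, $j+1$ and $k$ (only the last of these if $j=k$). Take square roots group by group, and sum over $w$. The prefix of $w$ of length $j$ lies in $U_j$, so (7) gives
$$\lambda^kW(U_k)\le\sum_{w\in U_k}\sqrt{P_s(w)P_t(w)}\le G_k+|S|^2\sum_{j<k}G_j\max_{z\text{ dead}}\sum_{z'}H_{k-j-1}(z,z')=O(k\kappa^k).$$
Here the maximum is $0$ if there are no dead pairs. Since $\kappa<\lambda$, we get $W(U_k)\to0$.

**Step 4: the witness.** Choose $K\ge1$ with $1/(1-W(U_K))\le\min\{2,\lambda/\mu\}$. Let $C$ stop at the first settled prefix, or at time $K$. Let $W'$ be $W$ conditioned on stopping at a settled word, so that $W'\le\min\{2,\lambda/\mu\}\,W$.

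Apply Lemma 5 at rate $\mu$ to $Z$, $W'$, $C$ and $(\delta_s,\delta_t)$. Condition (i) is trivial for the empty word. For non-empty $u$,
$$\mu^{|u|}W'(u)\le\lambda^{|u|}W(u)\le\mathrm{ov}(u).$$
For (ii), send each settled $w\in C$ to the node of its live pair, and use $W'\le2W$.

The result is a finite $\mu$-certificate with a node $(\delta_s,\delta_t)$. Lemma 4 and a disjoint union give the finite witness. ∎

## B Proof of Theorem 6

Put $\lambda=1-\varepsilon$ and $\lambda'=1-\varepsilon'$, and fix $\mu$ with $\lambda^2<\mu<\lambda'$. The parameters $\theta\in(0,1)$ and $N,D\ge1$ are chosen below.

**The model.** There are two chains. Each emits letters from $\{a,b\}$ until it enters an absorbing sink, and the two sinks carry two further distinct labels. At each step, the current letter *flips* with probability $\theta$ and is kept otherwise.

- The first chain also has a mode in $\{\mathrm{wait},0,\dots,N\}$, which changes only at flips. At a flip, mode wait becomes wait or $0$ with equal probabilities, mode $i<N$ becomes $i+1$, and mode $N$ leads to the sink. If the new letter is $b$ or the new mode is wait, the step is diverted to the sink with probability $1-\mu$.
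- In the second chain, the step is diverted to the sink with probability $1-\mu$ if the new letter is $a$.

The states $s$ and $t$ are labelled $a$ and emit $a^D$ deterministically. They arrive at $(a,\mathrm{wait})$ in the first chain and at $a$ in the second chain, respectively.

**An infinite witness exists.** For $h>0$, let $\xi$ be the infinite word made of alternating blocks of $a$'s and $b$'s, where block $i\ge0$ has length $\lceil(1+h)^i\rceil$. Consider a prefix of length $k$ that ends in block $i$. It has $O(\log k)$ flips, and block $i$ has length at most $hk+2$. The block lengths are non-decreasing, so each letter occurs at most $(1+h)k/2+1$ times.

For large $k$, the first chain can emit this prefix by leaving mode wait at the start of block $i-N$. It then spends at most $(1+h)^{-N}k+O(\log k)$ steps in mode wait. So both chains emit the prefix with probability at least
$$k^{-O(1)}\Big[(1-\theta)\,\mu^{(1+h)/2+(1+h)^{-N}}\Big]^k .$$
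Since $\sqrt\mu>\lambda$, we can choose $h$ and $\theta$ small, and then $N$ large, so that the bracket exceeds $\lambda$.

Every prefix has positive probability in both chains. Hence there is $c>0$ such that both probabilities are at least $c\lambda^k$ for all $k$. Choose $D$ with $\lambda^D\le c$. The process concentrated on $a^D\xi$ satisfies Theorem 2(c), so $s\approx_\varepsilon t$.

**No finite witness exists.** Suppose that $s\approx_{\varepsilon'}t$ has a finite witness. By Lemma 1, some finite LMC generates a process $W$ with $(\lambda')^{|w|}W(w)\le\mathrm{ov}(w)$. This process never emits a sink label. With positive probability, its chain enters a bottom strongly connected component along a word $u$, which we may take of length at least $D$. There are three cases.

- *The component has only the label $a$.* Then $W(ua^j)$ is bounded below by a positive constant, while $P_t(ua^j)\le\mu^j$.
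- *The component has only the label $b$.* Then $W(ub^j)$ is bounded below by a positive constant, while $P_s(ub^j)\le\mu^j$.
- *The component has both labels.* Then there are $j$ and $c'>0$ with the following property. For all large $k$, the words in $\{a,b\}^{k+j}$ with more than $N$ flips in their last $j$ steps have total $W$-probability at least $c'$. To emit such a word, the first chain must be in mode wait at time $k$. Hence $c'(\lambda')^{k+j}\le\mu^{k-D}$.

Each case forces $\lambda'\le\mu$, which is a contradiction. ∎

## C Proof of Theorem 7

We test sums of product functions against correlated inputs, as is common in communication complexity (for example in [5]). We use the two-function hypercontractive inequality [15, Chapters 9–10], in the following form. Let the pairs $(u_i,v_i)$ be independent, each consisting of two uniform signs with $\mathbb E[u_iv_i]=\gamma\in[0,1]$. Then
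$$\mathbb E[f(u)g(v)]\le\|f\|_{1+\gamma}\,\|g\|_{1+\gamma},\tag{8}$$
where the norms refer to the uniform measure.

**The model.** The labels are $\pm1$. Put $k=2nb$, and write a word of length $k$ as $u^1v^1\cdots u^bv^b$, with segments in $\{\pm1\}^n$. Let $u=(u^1,\dots,u^b)$ and $v=(v^1,\dots,v^b)$, and define
$$\Phi(u,v)=\prod_{l=1}^b\frac{\langle u^l,v^l\rangle}{n},\qquad P_s=2^{-k}(1+\Phi),\qquad P_t=2^{-k}.$$
After time $k$, both states emit $+1$ forever.

To generate $P_s$, choose a uniform index $i_l$ in each block $l$, and emit uniform signs subject to $\prod_lu^l_{i_l}v^l_{i_l}=1$. It suffices to store the time, the current index, the running product and the current label. This takes $O(n^2)$ states. At every horizon, the trace distance is at most $\frac12\mathbb E|\Phi|\le n^{-b/2}$, where the expectation is uniform.

**A derivation gives a short upper bound for $\Phi$.** Take a derivation of size $N$ and weight $\varepsilon$, whose $i$-th witness has $N_i$ states. We may assume $\varepsilon<1$, and $N\ge2$ because $s\not\equiv t$. Let $W_i$ be the process given by Lemma 1 for step $i$. On words of length $k$, put
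$$F_i=P_{p_{i-1}}-(1-\varepsilon_i)^kW_i .$$
Then $F_i\ge0$, $F_i\ge P_{p_{i-1}}-P_{p_i}$, and $F_i$ has total mass at most $k\varepsilon_i$.

By Lemma 1, $F_i$ is computed by a chain with at most $2N_i^2$ states. Sum over its states at the ends of the $2b$ segments. This writes $F_i$ as a sum of at most $(2N_i^2)^{2b}$ non-negative terms, each a function of $u$ times a function of $v$. Adding over $i$ and normalising, we obtain
$$\Phi(u,v)\le\sum_j\pi_j\,f_j(u)\,g_j(v),\qquad\sum_j\pi_j\le k\varepsilon.\tag{9}$$
There are at most $r=(2N^2)^{2b}$ terms, the $\pi_j$ are non-negative, and each $f_j$ and $g_j$ is non-negative with uniform mean $1$.

**Such a bound has large mass.** Draw $(u,v)$ with correlation $\gamma=1/\ln(8r)$. Let $E$ be the event that $f_j(u)\le8r$ and $g_j(v)\le8r$ for all $j$. The marginals are uniform, so Markov's inequality and a union bound give $\mathbb P[E]\ge3/4$.

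By Chebyshev's inequality, all $b$ factors of $\Phi$ are at least $\gamma/2$, except with probability at most $4b/(\gamma^2n)$. This is at most $1/4$ for large $n$, because $N\le2^{n^{1/3}}$ gives $\gamma=\Omega(n^{-1/3})$.

We also have $\|f_j\mathbf 1_{f_j\le8r}\|_{1+\gamma}\le(8r)^{\gamma}=e$, and likewise for $g_j$. So (9) and (8) give
$$\tfrac12(\gamma/2)^b\le\mathbb E\Big[\mathbf 1_E\sum_j\pi_jf_j(u)g_j(v)\Big]\le e^2k\varepsilon .$$
Since $k=2nb$ and $\gamma=\Theta(1/\log N)$, we conclude that $\varepsilon=\Omega(1/(n\log^bN))$. ∎

## D Proof of Theorem 8

**The positive part.** Every stopping rule still satisfies $\sum_{w\in C}W(w)=1$ for every process $W$. The proofs need the following changes.

- In (a)⇒(b), use the kernel of the first action of $C$.
- In Lemma 3, the recursion becomes $V(w)=\min\{c(w),\min_u\sum_aV(w(u,a))\}$. Divide $W(w)$ separately for each action.
- A certificate has one matrix $\rho$ for each action, and (2) is required for each action. In Lemma 4, define $r_z$, $\nu_z^i$ and $\tau_i$ for each action. The measure $\hat x_z$ does not depend on the action, so the induction is unchanged. Condition (d) is read for each action.
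- For the finite witnesses of Theorem 3, take the words over $\mathcal U\times\mathcal O$ of length less than $K$ with $W(w)>0$ as nodes. Redirect all words of length $K$ as in Lemma 5.

Lemma 2 and the remaining estimates in Theorem 3 concern one fixed rule at a time, and hold unchanged.

**The negative part.** We use invariant polyhedra, a familiar tool in positive realisation theory [3]. Put $\mu=1-\varepsilon'$. Fix $\delta\in(0,\mu)$, and choose $m$ with $\delta^{1/m}\ge1-\varepsilon$.

The actions are $1,\dots,m$. The labels are ok and fail, and failure is absorbing. The state $t$ never fails. The state $s$ behaves as a uniform mixture of $m$ states. The $i$-th of these fails with probability $1-\delta$ under action $i$, and otherwise stays where it is.

For a state $z$ and an action sequence $v$, let $A_z(v)$ be the probability of emitting only ok. Let $\#_iv$ be the number of occurrences of $i$ in $v$. By the AM–GM inequality,
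$$A_s(v)=\frac1m\sum_i\delta^{\#_iv}\ge\delta^{|v|/m}\ge(1-\varepsilon)^{|v|}.$$
So the process that never fails satisfies condition (c), and $s\approx_\varepsilon t$.

Suppose that a finite MDP has an $\varepsilon'$-bisimulation $R$ relating $s'\equiv s$ to $t'\equiv t$. Let $Y$ be its set of ok-labelled states that never fail, and put $Z=R(Y)$. Then $s'\in Z$, and all states of $Z$ are labelled ok. The set $Y$ is closed under every action. So by Definition 2, every state of $Z$ stays in $Z$ with probability at least $\mu$ under every action.

Let $\Pi$ be the set of $x\in[0,\infty)^m$ for which there are $c_z\ge0$, indexed by the states of the witness, with
$$\sum_{z\in Z}c_z\ge1\qquad\text{and}\qquad\sum_ix_i\,\delta^{\#_iv}=\sum_zc_zA_z(v)\quad\text{for all }v.$$
The equations define a subspace of a finite-dimensional space. So $\Pi$ is a projection of a polyhedron, and hence a polyhedron. It contains $(1/m,\dots,1/m)$.

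Prefix $v$ by the action $i$ and divide by $\mu$. This preserves the constraint on $Z$. Therefore $\Pi$ is invariant under the map $D_i$ that multiplies coordinate $i$ by $\delta/\mu<1$ and every other coordinate by $1/\mu$.

Iterating $D_1$ shows that $x_1$ has infimum $0$ on $\Pi$. A linear function that is bounded below on a non-empty polyhedron attains its infimum. So $\Pi\cap\{x_1=0\}$ is a non-empty polyhedron, and it is invariant under every $D_i$. Repeating the argument with $x_2,\dots,x_m$ gives $0\in\Pi$. This is impossible, because the equation for the empty sequence gives $\sum_ix_i=\sum_zc_z\ge1$. ∎
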